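# Tight Shifting Regret Bounds for Linearized FTRL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-case lower bounds show that Follow The Regularized Leader (FTRL) never does much better than the best fixed action. Guzmán, Mehta, and Mortazavi (2021) found an example in which its linearized version does, and asked whether linearization lets FTRL compete with shifting comparators. We determine how far this effect goes. For least squares over any convex body of dimension at least two, the worst-case regret of linearized FTRL against comparators with $k\ge1$ shifts and loss at most $L$ is
$$\Theta\Big(T\big((\lambda+L)/T\big)^{2^{-k}}\Big),$$
where $\lambda$ is the scale of the regularizer. This holds for every bounded, continuous, strongly convex regularizer, with a constant or the standard decreasing learning rate, and for AdaGrad. Thus linearized FTRL tracks any fixed number of shifts, but $\log_2\log_2T$ shifts force linear regret even on noiseless data. With strongly convex losses, $\log_2T$ shifts force linear regret, and this order cannot be improved in general.

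## 1 Introduction

FTRL gives all past rounds equal weight, so one expects it to adapt poorly when the data change. Guzmán, Mehta, and Mortazavi (GMM) (2021) made this precise. With the usual learning rates, the regret of FTRL is at least $-O(\sqrt T)$ on every sequence, so it cannot compete with a comparator that shifts even once.

The version of FTRL in common use first replaces each loss by its gradient. It includes dual averaging (Nesterov, 2009), exponentiated gradient (Kivinen and Warmuth, 1997), and one form of AdaGrad (Duchi et al., 2011). GMM showed that this version escapes their bound: on one sequence of squared losses, its regret is at most $-3T/64+O(\sqrt T)$. They called this a "blessing" of linearization. They asked whether it yields guarantees against shifting comparators, and which properties of an instance cause negative regret.

We show that the blessing is general but decays doubly exponentially in the number of shifts. Suppose that regression data are fit exactly by a predictor that shifts $k$ times, and that the learning rate is $1/\sqrt t$. Then the worst-case loss of linearized FTRL has order
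$$T^{3/4},\quad T^{7/8},\quad T^{15/16},\quad\dots\qquad\text{for }k=1,2,3,\dots$$
These exponents do not depend on the regularizer or on the shape of the action set.

The closest earlier lower bound is Theorem 2 of Jacobsen and Cutkosky (2022), which gives linear regret with one shift for FTRL-type algorithms. It uses linear losses, for which linearization changes nothing, so it does not address the effect found by GMM. Mhaisen and Iosifidis (2025) identify the growth of the cumulative gradient as the obstacle to tracking, and remove it by pruning. Other positive results also modify the algorithm, by projection (Herbster and Warmuth, 2001) or discounting (Ahn et al., 2024; Xie et al., 2026). To our knowledge, neither side of our bound was known for the unmodified algorithm.

We prove the following results.

1. A lower bound for linearized FTRL with arbitrary, slowly growing, data-dependent convex regularizers, on every convex body of dimension at least two (Section 3). This is the main result.
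2. A matching upper bound, valid for any algorithm with low regret on the linearized losses. It also gives a structural condition that forces negative linear regret (Section 4).
3. For smooth and strongly convex losses, logarithmically many shifts force linear regret. This is tight for lazy gradient descent on a ball (Section 5).
4. The loss in GMM's example is special, in that it permits polynomially many shifts. We also sharpen their $-3T/64$ to the optimal $-T/8$ (Section 6).

## 2 Problem Setting and Prediction Strategies

All norms are Euclidean, and $\log$ without a subscript is the natural logarithm.

**Problem setting.** The action set $\mathcal W\subset\mathbb R^d$ is compact and convex. It has diameter at most $1$ and contains the ball of radius $2r>0$ about the origin, so $r\le1/4$. Any compact convex set with more than one point has this form after passing to its affine hull, translating and rescaling.

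In round $t$, Learner plays $w_t\in\mathcal W$ and Nature reveals a differentiable convex loss $f_t$. We write
$$g_t=\nabla f_t(w_t),\qquad G_t=\sum_{s\le t}g_s,\qquad \hat L_t=\sum_{s\le t}f_s(w_s).$$
A comparator $u_1,\dots,u_T\in\mathcal W$ has *$k$ shifts* if $u_{t+1}\ne u_t$ for at most $k$ indices $t$. Its *loss* is $\sum_tf_t(u_t)$, and the *shifting regret* against it is
$$\mathcal R_T(u_{1:T})=\hat L_T-\sum_{t=1}^Tf_t(u_t).$$
The ordinary regret is $\mathcal R_T=\hat L_T-\min_{w\in\mathcal W}\sum_tf_t(w)$.

A *least-squares loss* is $f(w)=\frac12(\langle x,w\rangle-y)^2$ with $\|x\|\le1$ and $|y|\le2$. On $\mathcal W$ it satisfies $\|\nabla f\|^2\le2f\le9$.

**Linearized FTRL.** Let $\Phi_0,\Phi_1,\dots$ be continuous convex functions on $\mathcal W$, where $\Phi_t$ is determined by $g_1,\dots,g_t$. Learner plays
$$w_{t+1}\in\arg\min_{w\in\mathcal W}\Psi_t(w),\qquad\Psi_t(w):=\langle G_t,w\rangle+\Phi_t(w),$$
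breaking ties deterministically. We use the following standard bound.

**Theorem 1** (McMahan, 2017, Theorem 1). *Suppose that $\Phi_0$ and all increments $\Phi_t-\Phi_{t-1}$ are convex and nonnegative, and that $\Phi_t$ is $m_t$-strongly convex. Then for all $t$ and $u\in\mathcal W$,*
$$\sum_{s\le t}\langle g_s,w_s-u\rangle\le\Phi_t(u)+\sum_{s\le t}\frac{\|g_s\|^2}{2m_{s-1}}.$$

Our lower bound covers the following class. Section 4 checks that the usual algorithms belong to it.

**Definition 2.** Let $\lambda,K\ge1$ and $\alpha_t:=\max_{\mathcal W}(\Phi_t-\Phi_{t-1})$. An instance of linearized FTRL is *$(\lambda,K)$-regular* if, for every gradient sequence:

(a) $\Phi_0\le\Phi_1\le\cdots$, and every interval $I\subseteq[T]$ satisfies
$$\sum_{t\in I}\alpha_t\le K\Big(\lambda\sqrt{|I|/T}+\sqrt{\textstyle\sum_{t\in I}\|g_t\|^2}\Big);$$

(b) $\Phi_{\lfloor T/2\rfloor}$ is $(\lambda/K)$-strongly convex.

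## 3 A general lower bound on the shifting regret

**Theorem 3.** *Let $d\ge2$. There is $c=c(r,K)>0$ with the following property. Consider any $(\lambda,K)$-regular linearized FTRL with $\lambda\le cT$, any $k\ge1$, and any $L\in[0,T-\lambda]$. Then there are least-squares losses and a comparator with $k$ shifts and loss at most $L$ such that*
$$\mathcal R_T(u_{1:T})\ge c\,T\Big(\frac{\lambda+L}{T}\Big)^{2^{-k}}.$$

A special case shows the idea. Ignoring normalization, take $\mathcal W=[0,1]^2$ and $\Phi_t(w)=\lambda\|w\|^2/2$. Learner then plays $0$ whenever both coordinates of $G$ are nonnegative. Suppose that $G=(M,0)$, and let Nature repeat the loss $\frac12\langle x,w-u\rangle^2$ with $u=(1,0)$ and $x=(-\sigma,1)$.

The gradient at $0$ is $(-\sigma^2,\sigma)$. After $n=M/\sigma^2$ rounds, $G=(0,\sqrt{nM})$. So while Learner works off a bias of size $M$ in one coordinate, it acquires a bias of size $\sqrt{nM}$ in the other. Nature now shifts the comparator and exchanges the coordinates.

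In general there is no vertex at which Learner stays, and the regularizer may react to the data. The proof achieves the same growth by choosing each $x_t$ in response to $w_t$. Since Learner is deterministic, the resulting sequence can still be fixed in advance.

Throughout this section, we fix a regular algorithm and set
$$c_0=\frac{r^2}{2K},\qquad c_1=\frac{rc_0}{128K},\qquad c_2=\frac{r^2c_1}{16},\qquad N=c_1^2T.$$

### 3.1 Inertia

The role of the bias is played by the *inertia*
$$S_t:=\max_{\|w\|\le r}\Psi_t(w)-\min_{w\in\mathcal W}\Psi_t(w).$$

**Lemma 4.** *We have $S_{\lfloor T/2\rfloor}\ge c_0\lambda$. Moreover, for $a<b$,*
$$S_a+S_b+\sum_{a<t\le b}\alpha_t\ \ge\ 2r\|G_b-G_a\|.\tag{1}$$

*Proof.* For $t=\lfloor T/2\rfloor$ and $\|z\|=r$, strong convexity gives
$$S_t\ge\tfrac12\big(\Psi_t(z)+\Psi_t(-z)\big)-\Psi_t(0)\ge\lambda r^2/(2K).$$
For (1), take $z$ of norm $r$ in the direction of $G_b-G_a$. Since $0\le\Phi_b-\Phi_a\le\sum_{a<t\le b}\alpha_t$,
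$$S_b\ge\Psi_b(z)-\Psi_b(-z)\ge\Psi_a(z)-\Psi_a(-z)+2r\|G_b-G_a\|-\sum_{a<t\le b}\alpha_t.$$
Finally, $\Psi_a(z)-\Psi_a(-z)\ge-S_a$. ∎

The next lemma selects the comparator. It is the only step that needs $d\ge2$.

**Lemma 5.** *Let $0<M\le S_a$ and $m=\min_{\mathcal W}\Psi_a$. There are $u\in\mathcal W$ and orthonormal vectors $e,e'$ such that, with $p=e+\frac r2e'$, every $w\in\mathcal W$ satisfies*
$$\langle e,w-u\rangle\ge0\qquad\text{and}\qquad\Psi_a(w)+M\langle p,w-u\rangle\ge m+\frac{rM}2.\tag{2}$$

*Proof.* Choose $z$ with $\|z\|\le r$ and $\Psi_a(z)\ge m+M$. The compact convex set $C=\{w\in\mathcal W:\Psi_a(w)\le m+M/2\}$ does not contain $z$. Hence some unit vector $e$ satisfies $\langle e,w-z\rangle\ge0$ on $C$.

Let $u$ minimize $\langle e,\cdot\rangle$ over $\mathcal W$, which gives the first inequality. Since $z-re\in\mathcal W$, we have $\langle e,z-u\rangle\ge r$. Therefore $\Psi_a(w)+M\langle e,w-u\rangle$ is at least $m+rM$ on $C$, and at least $m+M/2\ge m+rM$ outside $C$.

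Take any unit vector $e'\perp e$. Replacing $e$ by $p$ changes this expression by at most $rM/2$, because $\|w-u\|\le1$. ∎

### 3.2 Amplifying inertia with one comparator

**Lemma 6.** *Suppose that $a$ rounds have been played. Let $n\le\min\{N,T-a\}$ be a positive integer, let $c_0\lambda\le M\le\min\{S_a,n\}$, and put $\sigma=c_1\sqrt{M/n}$. There are $u\in\mathcal W$ and vectors $x_t$ with $\|x_t\|^2\le3/4$ such that, under the losses*
$$f_t(w)=\tfrac12\langle x_t,w-u\rangle^2,\qquad a<t\le a+n,$$
*the following hold.*

*(i) In every round of this block, $\langle x_t,w_t-u\rangle=4\sigma$. In particular, Learner's loss in the block is $8c_1^2M$.*

*(ii) $\max\{S_a,S_{a+n}\}\ge2c_2\sqrt{nM}$.*

*Proof.* Take $m,u,e,e',p$ from Lemma 5. Nature will use
$$x_t=\tfrac14\big((1+\tau_t)e+\tau_tp\big),\qquad\tau_t\in[-1,1],$$
so that $\|x_t\|^2\le(9+r^2/4)/16\le3/4$. In a round where $\langle x_t,w_t-u\rangle=4\sigma$, we have
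$$g_t=\sigma\big((1+\tau_t)e+\tau_tp\big),\qquad\|g_t\|\le4\sigma,\qquad\langle g_t,w_t-u\rangle=16\sigma^2.\tag{3}$$
For $a\le t\le a+n$, define
$$\Gamma_t=G_t-G_a,\qquad P_t=M-\sigma\sum_{a<s\le t}\tau_s,\qquad E_t=\sigma\sum_{a<s\le t}(1+\tau_s).$$
Then $P_t\le M+n\sigma$ and $E_t\ge0$.

We prove by induction on $t$ that Nature can achieve (i) through round $t$ while keeping $P_t>0$. This is trivial for $t=a$. Assume it for some $t$. By (3),
$$Mp-\Gamma_t=P_t\,p-E_t\,e.\tag{4}$$
Using Definition 2(a), $n\le c_1^2T$, $c_0\lambda\le M$ and $c_0\le\sqrt M$, we also get
$$\sum_{a<s\le t}\alpha_s\le Kc_1\lambda+4Kc_1\sqrt M=\frac{rc_0\lambda}{128}+\frac{rc_0\sqrt M}{32}\le\frac{rM}8.\tag{5}$$
If $t<a+n$, Steps 1–3 construct round $t+1$.

*Step 1: a potential grows slowly.* Let $Q_s=\min_{\mathcal W}\Psi_s-\langle\Gamma_s,u\rangle$, so $Q_a=m$. Evaluating $\Psi_s$ at the minimizer $w_s$ of $\Psi_{s-1}$ gives
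$$Q_s\le Q_{s-1}+\langle g_s,w_s-u\rangle+\alpha_s.$$
Since $16\sigma^2n=16c_1^2M\le rM/8$, (3) and (5) imply $Q_t\le m+rM/4$.

*Step 2: Learner stays away from $u$.* Put $v=w_{t+1}-u$. By $\Phi_t\ge\Phi_a$, followed by (2) and (4),
$$Q_t\ge\Psi_a(w_{t+1})+\langle\Gamma_t,v\rangle\ge m+\frac{rM}2-P_t\langle p,v\rangle+E_t\langle e,v\rangle.$$
The last term is nonnegative. Step 1 therefore gives
$$P_t\langle p,v\rangle\ge rM/4.\tag{6}$$
As $0<P_t\le M+n\sigma$, it follows that
$$\langle p,v\rangle\ge\frac{rM}{4(M+n\sigma)}\ge16\sigma.$$
The last inequality holds because $\sigma\le c_1$, so that $64\sigma(M+n\sigma)\le64(c_1+c_1^2)M\le rM$.

*Step 3: Nature chooses the next loss.* The affine function
$$\tau\mapsto\tfrac14\big((1+\tau)\langle e,v\rangle+\tau\langle p,v\rangle\big)$$
is negative at $\tau=-1$ and at least $4\sigma$ at $\tau=1$. Choose $\tau_{t+1}\in[-1,1]$ where it equals $4\sigma$.

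Since $\langle p,v\rangle\le2$, (6) gives $P_t\ge rM/8\ge rc_0/8>c_1\ge\sigma$. Hence $P_{t+1}\ge P_t-\sigma>0$. This completes the induction and proves (i).

*Step 4: the gradients do not cancel.* Let $q=e-\frac4re'$. Then $\langle q,e\rangle=1$, $\langle q,p\rangle=-1$ and $\|q\|\le5/r$. By (3), $\langle q,g_t\rangle=\sigma$ whatever the value of $\tau_t$. Thus
$$\|\Gamma_{a+n}\|\ge\frac{rn\sigma}5=\frac{rc_1}5\sqrt{nM}.$$
By (5), the sum of the $\alpha_t$ over the block is at most $M\le S_a$. So (1) gives $3\max\{S_a,S_{a+n}\}\ge\frac25r^2c_1\sqrt{nM}$, which implies (ii). ∎

We use the lemma through the following *growth step*. Suppose that $S_a\ge c_0\lambda$ and $0<\nu\le\min\{N,T-a\}$. Then Nature can reach a time $b\in[a,a+\nu]$ with
$$S_b\ge\max\big\{S_a,\ c_2\sqrt{\nu S_a}\big\},\tag{7}$$
using losses that all vanish at one point of $\mathcal W$.

Indeed, if $S_a\ge c_2^2\nu$, take $b=a$. Otherwise $\nu>S_a/c_2^2\ge\max\{2,2S_a\}$, so $n=\lfloor\nu\rfloor\ge\nu/2\ge S_a$. Apply Lemma 6 with $M=S_a$ and set $b=a+n$. The maximum in (ii) is at least $c_2\sqrt{\nu S_a}>S_a$, so it equals $S_b$.

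### 3.3 Proof of Theorem 3

Implicit constants in this proof depend only on $r$ and $K$. We take $c\le c_1^2$, so that $N\ge\lambda\ge1$ and $\lfloor N\rfloor\ge N/2\ge c_0\lambda$.

Nature plays the zero loss for $\lfloor T/2\rfloor$ rounds, then $k$ stages, then a final block, and then the zero loss until the end. Let $S^{(i)}$ be the inertia after stage $i$, and $S^{(0)}\ge c_0\lambda$ the inertia before stage 1. The construction will keep $S^{(i)}$ nondecreasing. For $0\le i\le k$, put
$$\nu_i=2^{i-k}N,\qquad\xi_i=\frac{2S^{(i)}}{c_2^2\nu_i}\ \ge\ \frac{S^{(i)}}T.$$
If stage $i$ is a growth step with $\nu=\nu_i$, then (7) and $\nu_i=2\nu_{i-1}$ give
$$\xi_i\ge\sqrt{\xi_{i-1}}.\tag{8}$$

*The first stage.* We claim that Nature can ensure $\xi_1\ge c_3\sqrt{(\lambda+L)/T}$ for some $c_3=c_3(r,K)\in(0,1]$. If $L\le\lambda$, a growth step does this, by (8) and $\xi_0\ge c_0\lambda/T$.

If $L>\lambda$, let $\varepsilon=\sqrt{L/T}$, fix a unit vector $e$, and let $u$ minimize $\langle e,\cdot\rangle$ over $\mathcal W$. Consider repeating the least-squares loss
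$$\tfrac12\big(\langle e,w-u\rangle+\varepsilon\big)^2$$
in rounds $a+1,\dots,b$, where $a=\lfloor T/2\rfloor$ and $b=a+\lfloor N\rfloor$. The point $u$ minimizes this loss, and its total loss is at most $L$.

Each gradient is $\gamma_te$ with $\varepsilon\le\gamma_t\le2$. Thus $\gamma:=\|G_b-G_a\|=\sum_t\gamma_t\ge\lfloor N\rfloor\varepsilon$, and
$$\sum_{a<t\le b}\alpha_t\le Kc_1\lambda+K\sqrt{2\gamma}\le S_a+r\gamma+\frac{K^2}{2r}.$$
Substituting in (1) and using $S_a\ge c_0$ gives
$$r\gamma\le\Big(3+\frac{K^2}{2rc_0}\Big)\max\{S_a,S_b\}.$$
Nature plays these rounds if $S_b\ge S_a$ and omits them otherwise. Either way $S^{(1)}=\Omega(\sqrt{LT})$, which proves the claim.

*The remaining stages.* Stages $i=2,\dots,k$ are growth steps with $\nu=\nu_i$. By (8),
$$\xi_k\ge\xi_1^{2^{1-k}}\ge c_3\Big(\frac{\lambda+L}T\Big)^{2^{-k}}.$$
Since $\nu_k=N$, we obtain $S^{(k)}=\Omega\big(T((\lambda+L)/T)^{2^{-k}}\big)$.

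*The final block.* Apply Lemma 6 with $n=\lfloor N\rfloor$ and $M=\min\{S^{(k)},n\}\ge c_0\lambda$. The block's comparator has zero loss. Since $\lambda+L\le T$, Learner's loss is
$$8c_1^2M=\Omega\big(T((\lambda+L)/T)^{2^{-k}}\big).$$

The stages and the final block take at most $N+\sum_{i=1}^k\nu_i+N\le4N\le T/2$ rounds, so they fit in the horizon. They use at most $k+1$ comparator points, and the rounds with zero loss need no further shifts. The comparator's total loss is at most $L$. It minimizes $f_t$ in every round, so no round contributes negative regret. Hence the shifting regret is at least Learner's loss in the final block. ∎

The inequality for $Q_s$ in Step 1 is the one-step inequality behind GMM's best-case lower bound (their Theorem 2). Here it is applied to the linearized losses, to show that Learner cannot reach the comparator early. Using a small gap to build up a large cumulative gradient also resembles the construction of Cai et al. (2024) for slow last-iterate convergence in games.

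## 4 Matching upper bounds in particular settings

### 4.1 Linearized no-regret algorithms track

The upper bound needs only a regret guarantee for the linearized losses and the self-bounding inequality $\|\nabla f\|^2\le2f$. This inequality holds for every nonnegative $1$-smooth function on $\mathbb R^d$. Its use for small-loss bounds is standard (Srebro et al., 2010).

**Theorem 7.** *Let the losses be convex and nonnegative, with $\|g_t\|^2\le2f_t(w_t)$. Consider any algorithm that satisfies, for some $B\ge0$,*
$$\sum_{s\le t}\langle g_s,w_s-u\rangle\le B+\frac14\sum_{s\le t}\|g_s\|^2\qquad\text{for all }t\le T,\ u\in\mathcal W.\tag{9}$$
*If some comparator with $k$ shifts has loss at most $L$, and $B+L\le T$, then*
$$\hat L_T\le12\,T\Big(\frac{B+L}T\Big)^{2^{-k}}.$$

*Proof.* Write $0=t_{-1}\le t_0\le\dots\le t_k=T$, where the comparator equals $u^{(i)}$ on $(t_{i-1},t_i]$. Let $\Lambda_i=\hat L_{t_i}$. By convexity, (9), and Cauchy–Schwarz,
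$$\begin{aligned}\Lambda_i-L&\le\sum_{t\le t_i}\langle g_t,w_t-u^{(i)}\rangle+\sum_{t\le t_{i-1}}\langle g_t,u^{(i)}-u_t\rangle\\&\le B+\tfrac12\Lambda_i+\sqrt{2T\Lambda_{i-1}}.\end{aligned}$$
With $\varepsilon=(B+L)/T\le1$, this reads $\Lambda_i\le2\varepsilon T+\sqrt{8T\Lambda_{i-1}}$. Since $\Lambda_{-1}=0$ and $2+\sqrt{96}\le12$, induction gives $\Lambda_i\le12T\varepsilon^{2^{-i}}$. ∎

This gives a sufficient condition for negative regret of the kind GMM sought. Suppose that a comparator with a bounded number of shifts has loss $o(T)$, while every fixed action has loss $\Omega(T)$. Then *every* algorithm satisfying (9) with $B=o(T)$ has $\mathcal R_T=-\Omega(T)$.

### 4.2 Learning rates and adaptive gradients

Let $\Phi:\mathcal W\to[0,R]$ be any continuous $1$-strongly convex function. Up to scaling and an additive constant, examples include the squared norm and the negative entropy on a simplex. We check that each algorithm below is $(\lambda,O(1))$-regular and satisfies (9) with $B=O(\lambda)$ on least-squares losses.

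**Constant learning rate.** Let $\Phi_t=\lambda\Phi$ with $\lambda\ge2$. Regularity holds with $K=1$, and Theorem 1 gives $B=R\lambda$.

**Time-varying learning rate.** Let $\Phi_t=\sqrt{t+1}\,\Phi$ and $\lambda=\sqrt T$. Since $\sum_{t\in I}\alpha_t\le R\sqrt{|I|}$, regularity holds with $K=\max\{R,\sqrt2\}$. Theorem 1 and $\|g_t\|\le3$ give $B=R\sqrt{T+1}+9\sqrt T$.

**AdaGrad.** Let $V_t$ be $\sum_{s\le t}g_sg_s^\top$ or its diagonal part. Take $\Phi_t(w)=\frac12\langle w,(4I+V_t^{1/2})w\rangle$ and $\lambda=1$. The matrix square root is monotone, so the increments are convex and nonnegative, and $\alpha_t\le\frac12\operatorname{Tr}(V_t^{1/2}-V_{t-1}^{1/2})$.

Over an interval $I$, each eigenvalue of $V_t$ grows by at most $\sum_{t\in I}\|g_t\|^2$. Hence
$$\sum_{t\in I}\alpha_t\le\frac d2\sqrt{\textstyle\sum_{t\in I}\|g_t\|^2},$$
and regularity holds with $K=d$. Writing $V=\sum_{s\le t}\|g_s\|^2$, Theorem 1 bounds the left side of (9) by $2+\frac d2\sqrt V+\frac V8\le2+\frac{d^2}2+\frac V4$.

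**Corollary 8.** *Let $d\ge2$, $k\ge1$, $\lambda\le cT$ and $0\le L\le T-\lambda$. For each algorithm above, the supremum of $\mathcal R_T(u_{1:T})$ over least-squares losses and comparators with $k$ shifts and loss at most $L$ is*
$$\Theta\Big(T\Big(\frac{\lambda+L}T\Big)^{2^{-k}}\Big).$$
*The constants depend only on $r$, $R$ and $d$.*

*Proof.* Combine Theorems 3 and 7. If $B+L>T$, then $\lambda+L=\Omega(T)$, and the trivial bound $\hat L_T\le9T/2$ suffices. ∎

Because the constants do not depend on $k$, the threshold is located up to an additive constant. If, say, $\lambda+L\le T^{0.99}$, the worst-case shifting regret is $o(T)$ exactly when
$$\log_2\log_2T-k\to\infty.$$

For comparison, projected gradient descent (Zinkevich, 2003) with unit step size has total loss at most $(k+1)/2$ when $L=0$. This follows by summing $\|w_{t+1}-u_t\|^2\le\|w_t-u_t\|^2-2f_t(w_t)$.

## 5 Strongly convex losses

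GMM's example has a strongly convex loss, whereas the losses in Section 3 have rank-one Hessians. Strong convexity can delay the failure, but only to logarithmically many shifts.

**Theorem 9.** *Let $d\ge2$. There are $c,\mu>0$, depending only on $r$ and $K$, with the following property. For every $(\lambda,K)$-regular linearized FTRL with $\lambda\le cT$, there are a comparator with at most $\log_2(T/\lambda)$ shifts and losses*
$$f_t(w)=\tfrac12\langle w-u_t,A_t(w-u_t)\rangle,\qquad\mu I\preceq A_t\preceq I,$$
*such that $\mathcal R_T(u_{1:T})\ge cT$.*

*Proof.* We first make the losses in Lemma 6 strongly convex. Let $v=w_t-u$, let $\Pi$ be the orthogonal projection onto $v^\perp$, and replace the Hessian $x_tx_t^\top$ by
$$A_t=x_tx_t^\top+\tfrac14\Pi\preceq I.$$
The loss and gradient at $w_t$ are unchanged, so the lemma still holds.

Write any vector as $z=\beta v/\|v\|+z'$ with $z'\perp v$. Since $\langle x_t,v\rangle=4\sigma$ and $\|v\|\le1$, we have $4\sigma|\beta|\le|\langle x_t,z\rangle|+\|z'\|$. Hence $16\sigma^2\beta^2\le8\langle z,A_tz\rangle$. Also $\|z'\|^2\le4\langle z,A_tz\rangle$. Therefore
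$$\sigma^2\|z\|^2\le(\tfrac12+4\sigma^2)\langle z,A_tz\rangle\le\langle z,A_tz\rangle,$$
that is, $A_t\succeq c_1^2(M/n)I$.

Take $c\le c_1^2$. Nature plays $\frac12\|w\|^2$ for $\lfloor T/2\rfloor$ rounds, after which the inertia $S$ is at least $c_0\lambda$. It then performs growth steps with $\nu=4S/c_2^2$, where $S$ is the current inertia, for as long as $\nu\le N$.

By (7), each step at least doubles $S$, and hence $\nu$. The initial value of $\nu$ is at least $8\lambda$. So there are at most $\log_2(T/\lambda)-2$ steps, and they take at most $2N$ rounds. Afterwards $S>c_2^2N/4$.

Nature now plays one block with $n=\lfloor N\rfloor$ and $M=\min\{S,n\}$, in which Learner loses $8c_1^2M=\Omega(T)$. It fills the remaining rounds with $\frac12\|w-u\|^2$, where $u$ is the last comparator point. The comparator has zero loss and at most $\log_2(T/\lambda)$ shifts. Every block has $M/n\ge c_2^2/4$, so $\mu=c_1^2c_2^2/4$ works. ∎

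At this level of generality, the logarithmic number of shifts is optimal.

**Proposition 10.** *Let $\mathcal W$ be the unit ball and $\Phi_t(w)=\lambda\|w\|^2/2$ with $\lambda\ge1$. Suppose that each $f_t$ is nonnegative, $1$-smooth and $\mu$-strongly convex on $\mathbb R^d$, and that some comparator with $k$ shifts has zero loss. Then*
$$\hat L_T\le5\lambda\,(78/\mu^2)^k.$$

The proof is in Appendix A. Rescaling the ball to diameter one changes only the leading constant. For this algorithm, linear loss on noiseless data thus takes $\Theta(\log(T/\lambda))$ shifts for a small fixed $\mu$, against $\Theta(\log\log(T/\lambda))$ shifts without strong convexity.

## 6 The squared loss and dimension one

In GMM's example, every negative gradient points from the current action toward a point of $\mathcal W$. This rules out the amplification of Section 3, whatever the comparator's loss.

**Proposition 11.** *Suppose that $g_t=\beta_t(w_t-y_t)$ with $\beta_t\in[0,1]$ and $y_t\in\mathcal W$. Suppose also that linearized FTRL has $0\le\Phi_t\le B$ for $t<T$, and $\sum_{t\le T}\langle g_t,w_t-u\rangle\le B$ for all $u\in\mathcal W$. Then every comparator with $k$ shifts satisfies*
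$$\mathcal R_T(u_{1:T})\le B+k\sqrt{(2B+1)T}.$$

*Proof.* Convexity and summation by parts give
$$\mathcal R_T(u_{1:T})\le\sum_{t\le T}\langle g_t,w_t-u_T\rangle+\sum_{t<T}\langle G_t,u_{t+1}-u_t\rangle\le B+k\max_t\|G_t\|.\tag{10}$$
Since $\Psi_{t-1}(w_t)\le\Psi_{t-1}(y_t)$, we have $\langle G_{t-1},w_t-y_t\rangle\le B$. Hence $\|G_t\|^2\le\|G_{t-1}\|^2+2B+1$, and the claim follows. ∎

The gradient condition holds for $\frac12\|w-y_t\|^2$ with $y_t\in\mathcal W$, in any dimension. When $d=1$, it holds for every convex $1$-smooth loss with a stationary point in $\mathcal W$. With the time-varying learning rate, the bound is $O(kT^{3/4})$ for $k\ge1$. Thus Theorems 3 and 9 both fail for $d=1$.

For GMM's own algorithm we can say more.

**Corollary 12.** *On $[0,1]$, let $f_t(w)=\frac12(w-y_t)^2$ with $y_t\in[0,1]$, and let $w_t=1/(1+e^{G_{t-1}/\sqrt t})$. The regret against any comparator with $k$ shifts is $O(\sqrt T(1+k\log T))$. If the outcomes are $T/2$ zeros followed by $T/2$ ones, then*
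$$\mathcal R_T=-T/8+O(\sqrt T\log T).$$
*No algorithm has regret below $-T/8$ on any sequence in this game.*

*Proof.* This is linearized FTRL with the entropy regularizer, so (10) holds with $B=O(\sqrt T)$. In any round, $G$ increases by at most $1$. If $G_{t-1}\ge\sqrt T\log T$, it increases by at most $w_t\le1/T$. The same holds for decreases by symmetry, so $|G_t|\le\sqrt T\log T+2$. Now (10) gives the first claim.

On the stated sequence, a comparator with one shift has zero loss and the best fixed action has loss $T/8$, which gives the second claim. The last claim holds because losses are nonnegative and the action $1/2$ always has total loss at most $T/8$. ∎

## 7 Discussion

Linearization does let FTRL compete with shifting comparators of small loss. For smooth losses, this follows from the regret bound alone. In the worst case, linearized FTRL gains nothing beyond that generic guarantee: each shift replaces its average loss by the square root, for every regularizer we considered.

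Two questions remain open. First, Proposition 10 treats only the Euclidean regularizer on a ball, and we do not know whether strongly convex losses permit $\Omega(\log T)$ shifts on every convex body. Second, Theorem 9 uses a large constant condition number, while Proposition 11 covers condition number one. It would be interesting to find, for a given action set, the condition number at which exponential growth of the inertia first becomes possible.

## A Proof of Proposition 10

Let $z_t=-G_{t-1}/\lambda$, so that $w_t$ is the projection of $z_t$ onto the ball. Fix a segment $a\le t<b$ on which the comparator equals $u$, and put $v_t=w_t-u$ and $Y=1+\|z_a\|$. We show that
$$\sum_{a\le t<b}f_t(w_t)\le4\lambda Y\qquad\text{and}\qquad1+\|z_b\|\le78Y/\mu^2.\tag{11}$$
Since $z_1=0$, summing a geometric series over the segments then proves the proposition.

**The loss in a segment.** We have $f_t(u)=0$ and $\nabla f_t(u)=0$. Convexity, smoothness and strong convexity give
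$$f_t(w_t)\le\langle g_t,v_t\rangle,\qquad\|g_t\|^2\le\langle g_t,v_t\rangle,\qquad\mu\|v_t\|\|g_t\|\le\mu\|v_t\|^2\le\langle g_t,v_t\rangle.$$
Define
$$F(z)=\max_{\|w\|\le1}\Big\{\langle z,w-u\rangle-\tfrac12\|w\|^2+\tfrac12\|u\|^2\Big\}\ge0,\qquad F_t=F(z_t).$$
The function $F$ is $1$-smooth and $\nabla F(z_t)=v_t$. As $z_{t+1}=z_t-g_t/\lambda$ and $\lambda\ge1$,
$$F_t-F_{t+1}\ge\frac{\langle g_t,v_t\rangle}{2\lambda}\ge\frac\mu2\|v_t\|\,\|z_{t+1}-z_t\|.\tag{12}$$
Together with $F_a\le2Y$, this proves the first part of (11).

**The growth of the state.** Put $Z=(\|z_b\|-1)/2$. We may assume $Z>3Y$, since otherwise the second part of (11) is immediate. Let $\delta=1-\|u\|$. For $\|z\|\ge1$,
$$F(z)=\|z\|-\langle z,u\rangle-\tfrac12(1-\|u\|^2)\ge\delta(\|z\|-1).$$
Hence $F_t\ge F_b\ge2\delta Z$ throughout the segment. In any round with $1\le\|z_t\|\le Z$, we therefore have
$$\|v_t\|^2=\frac{2F_t+1-\|u\|^2}{\|z_t\|}-(1-\|u\|^2)\ge\frac{2F_t}Z-2\delta\ge\frac{F_t}Z.$$
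For such a round, (12) gives
$$\|z_{t+1}-z_t\|\le\frac{4\sqrt Z}\mu\big(\sqrt{F_t}-\sqrt{F_{t+1}}\big).$$
This also holds if $F_t=0$, since then $g_t=0$. The steps taken in these rounds thus have total length at most $4\sqrt{2YZ}/\mu$.

Every step has length at most $2$. Consider the first time in $[a,b]$ at which $\|z_t\|>Z$, and the last earlier time at which $\|z_t\|\le Y$. The rounds strictly between them satisfy $1\le\|z_t\|\le Z$, and their steps have total length at least $Z-Y-2\ge Z-3Y$. Consequently,
$$Z\le3Y+\frac{4\sqrt{2YZ}}\mu\le3Y+\frac Z2+\frac{16Y}{\mu^2}.$$
Since $\mu\le1$, we get $Z\le38Y/\mu^2$, and so $1+\|z_b\|=2Z+2\le78Y/\mu^2$. ∎
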